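# How many levels does a cyclic network need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interactions in a temporal network often follow a daily cycle. The recurrent block model of Wickrama Arachchi and Tatti describes such activity with $K$ time segments that share $H$ sets of parameters, called levels. A plateau of the likelihood as a function of $H$ is read as a sign of recurrence. We ask what this model does when the network really is cyclic. With $\kappa$ segments per day, one would expect the plateau to start at about $\kappa$ levels. We show that the answer depends instead on the arithmetic of $\kappa$. Our results hold for generic smooth cycles with at least two groups and for large $\kappa$, in the limit of long and densely observed networks. If $\kappa=a/b$ in lowest terms, then the plateau starts exactly at $H=a$. If $\kappa$ is irrational, it is never reached. For most large $\kappa$ we determine the asymptotic loss of likelihood. It is $(C+o(1))V_H(\kappa)$, where $V_H(\kappa)=H^{-4+o(1)}$ is an explicit function that does not depend on the network. In contrast, segmenting first and then clustering the segments loses $\Omega(H^{-2})$.

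## 1 Introduction

Messages, trips and transactions can be represented as timestamped edges of a network, and the rates at which these edges appear tend to repeat from day to day. Wickrama Arachchi and Tatti [15] proposed a block model for such data. The nodes are divided into $R$ groups, the timeline is divided into $K$ segments, and each segment takes its Poisson rates from one of $H$ levels. The model is offered as a flexible alternative to modelling a cycle explicitly. Its authors observe that the likelihood of real networks flattens when $H$ is well below $K$, and take this as evidence of recurring segments.

This suggests a basic question. Assume that every day has exactly the same rates. How many levels does the model need, and how much likelihood is lost with fewer?

It is tempting to answer that we should segment one day and copy the result. If the budget $\kappa$ of segments per day is not an integer, we would use $\lfloor\kappa\rfloor$ segments on some days and $\lceil\kappa\rceil$ on the others. We show that this is not optimal. For example, let $\kappa=j+1/7$ for a large integer $j$. Then the best fit needs $7j+1$ levels and repeats *weekly*, although the network has no weekly structure. If we raise the budget to $j+1$, then $j+1$ levels are enough.

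In general, the number of levels needed is the numerator of $\kappa$. Our main result describes the loss when $\kappa$ is a typical irrational number. Up to one constant factor, the tail of the likelihood curve is then the same for all networks in our class, and it is given by an explicit formula involving rational approximations of $\kappa$. The loss decays as $H^{-4+o(1)}$. Quantizing a curve gives only $H^{-2}$, and we prove that the faster rate cannot be reached without moving the segment boundaries.

We define the problem in Section 2 and state the results in Section 3. Section 4 discusses related work, and Section 5 the limits of the results. All proofs are in the Appendix.

## 2 Preliminary notation and problem definition

In the $(K,H,R)$ model [15] we choose a partition of the nodes into groups $P_1,\dots,P_R$, a segmentation of the timeline into $K$ intervals with boundaries at edge timestamps, and one of $H$ levels for each interval. During an interval of level $h$, the edges between a node of $P_i$ and a node of $P_j$ follow a Poisson process with rate $\lambda_{ijh}$. We write $\ell_H$ for the log-likelihood maximized over all these choices and the rates. The case $H=K$ puts no restriction on the levels.

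A *cyclic network* has a fixed set of nodes, divided into $R$ groups, and is observed over $N$ days, that is, on $[0,N]$. Let $|P_i\times P_j|$ be the number of node pairs between $P_i$ and $P_j$. Each such pair independently produces edges at rate
$$A f_{ij}(t)/|P_i\times P_j| ,$$
where $f_{ij}$ is positive, infinitely differentiable and has period 1. The factor $A$ sets the density of the data. We collect the functions $f_{ij}$ into the *profile* $f=(f_1,\dots,f_d)$. If every group has at least two nodes, then $d=R(R+1)/2$.

We say that $f$ is *simple* if it is injective on $[0,1)$ and $f'$ is never the zero vector. An example with two groups is $f(t)=(2+\cos 2\pi t,\ 2+\sin 2\pi t,\ 1)$. By Whitney's embedding theorem, simple profiles form an open dense set when $d\ge3$.

For positive vectors define
$$D(x,\lambda)=\sum_{i=1}^d \Big(x_i\log\frac{x_i}{\lambda_i}-x_i+\lambda_i\Big).$$
The *cost* of a vector-valued step function $\lambda(t)$ is $\int D(f(t),\lambda(t))\,dt$, and its values are its *levels*. Let $\mathrm{opt}(N,K,H)$ be the least cost of a step function on $[0,N]$ with $K$ segments and at most $H$ levels. We allow empty segments, and neighbouring segments may have the same level. Clipping levels to the smallest box containing the range of $f$ does not increase the cost, so we keep all levels in this box. There $D(x,\lambda)$ is within constant factors of $\|x-\lambda\|^2$.

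For $\kappa>0$ define
$$B_H(\kappa)=\lim_{N\to\infty}\frac{\mathrm{opt}(N,\lfloor\kappa N\rfloor,H)}{N},\qquad B=B_\infty,\qquad L_H(\kappa)=B_H(\kappa)-B(\kappa).$$
The limits exist by Proposition 2 below. The *loss* $L_H$ measures the likelihood given up by using only $H$ levels.

**Proposition 1.** *Fix $H$ and $\kappa$, and set $K=\lfloor\kappa N\rfloor$. If $A,N\to\infty$ with $N\le A^{O(1)}$, then $(\ell_K-\ell_H)/(AN)\to L_H(\kappa)$ in probability.*

Our question now takes the following form.

**Problem 1.** Given a profile $f$ and a budget $\kappa$, find the smallest $H$ with $L_H(\kappa)=0$. If there is none, find the asymptotics of $L_H(\kappa)$ as $H\to\infty$.

## 3 Number of levels in a cyclic network

### 3.1 Reduction to two patterns

A *pattern of type $(a,b)$* is a step function that repeats every $b$ days, where $b$ is a positive integer, and has $a$ boundaries per period. We write $z$ for its cost per period and call $a/b$ its *rate*.

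A *mixture* consists of two patterns and weights $p_1,p_2\ge0$ with $p_1+p_2=1$. The weights are the fractions of days on which the patterns are used. The mixture has rate $\sum_i p_ia_i/b_i$ and cost $\sum_i p_iz_i/b_i$.

**Proposition 2.** *For every profile and every $H\le\infty$, the limit $B_H(\kappa)$ exists. It equals the infimum of the costs of mixtures of rate $\kappa$ that use at most $H$ levels in total. The infimum does not change if we require $b_1,b_2\le H$.*

In particular, $B$ is the lower convex envelope of the points $(a/b,z/b)$ of all patterns.

### 3.2 Finding where the plateau starts

The first part of Problem 1 has an exact answer.

**Proposition 3.** *Let $f$ be simple. There is $\kappa_0$ such that the following holds for all $\kappa\ge\kappa_0$. If $\kappa=a/b$ in lowest terms, then $L_H(\kappa)=0$ if and only if $H\ge a$. If $\kappa$ is irrational, then $L_H(\kappa)>0$ for every finite $H$.*

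The reason is that $B$ is strictly convex on $[\kappa_0,\infty)$, so mixing different rates is never optimal. A pattern of rate $a/b$, in turn, cannot repeat sooner than after $b$ days.

### 3.3 Finding the shape of the plateau

Let $\kappa$ be irrational. Consider integers $a_1,b_1,a_2,b_2\in\{1,\dots,H\}$ with
$$\kappa_1=a_1/b_1<\kappa<\kappa_2=a_2/b_2 .$$
A mixture of these two types has rate $\kappa$ when
$$p_1=\frac{\kappa_2-\kappa}{\kappa_2-\kappa_1},\qquad p_2=\frac{\kappa-\kappa_1}{\kappa_2-\kappa_1}.$$
To stay within $H$ levels, let the two patterns have $n_0$ segments in common, so that pattern $i$ has $n_i$ segments of its own, where
$$n_0=\max(a_1+a_2-H,\,0),\qquad n_i=a_i-n_0 .$$
Define
$$V_H(\kappa)=\min\ (\kappa-\kappa_1)(\kappa_2-\kappa)\Big(1+\frac{n_0}{p_2n_1+p_1n_2}\Big), \tag{1}$$
where the minimum is over all such integers and a zero denominator gives $\infty$. The first two factors are the price of mixing two wrong rates. The last factor is the price of making the patterns agree on their common segments. Note that $f$ does not appear in Eq. 1.

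Let
$$I(t)=\sum_{i=1}^d \frac{f_i'(t)^2}{f_i(t)},\qquad Z=\int_0^1 I(t)^{1/3}\,dt .$$
We can now state the main result. An irrational $\kappa$ is of *Roth type* if $\min_a|\kappa-a/b|\ge b^{-2-o(1)}$ as $b\to\infty$. Almost every real number is of Roth type, as is every algebraic irrational.

**Proposition 4.** *Let $f$ be simple and let $0<\varepsilon<1/2$. There is $\kappa_\varepsilon$ with the following property. Let $\kappa\ge\kappa_\varepsilon$ be of Roth type and satisfy*
$$|b\kappa-a|\ge\varepsilon b^{-3/2}\quad\text{for all integers } a \text{ and } b\ge1. \tag{2}$$
*Then there is $C=C(f,\kappa)>0$ such that, as $H\to\infty$,*
$$L_H(\kappa)=(C+o(1))\,V_H(\kappa)=H^{-4+o(1)} .$$
*Moreover, $C\sim Z^3/(8\kappa^4)$ as $\kappa\to\infty$ with $\varepsilon$ fixed.*

Eq. 2 fails on a set of measure at most $2\varepsilon\sum_b b^{-3/2}<6\varepsilon$ in each unit interval. Consequently, the proposition covers a subset of $[j,j+1]$ whose measure tends to 1. It also covers $\kappa=j+\alpha$ for any fixed $\alpha$ of Roth type and all large integers $j$.

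The lower bound applies to every solution with $H$ levels. We prove that such a solution can be replaced by two patterns that share at most one run of consecutive levels, which is why Eq. 1 needs no other configurations.

### 3.4 Segmenting first and clustering later

A natural way to fit a recurrent model is to compute an optimal segmentation and then cluster its segments into levels. This is the Segments2Levels approach of Gionis and Mannila [7]. On cyclic networks it misses the rate of Proposition 4, even if both steps are solved exactly.

**Proposition 5.** *Let $f$ and $\kappa$ be as in Proposition 4. For each $N$, take any segmentation attaining $\mathrm{opt}(N,\lfloor\kappa N\rfloor,\infty)$, keep its boundaries, and assign any $H$ levels to its segments. As $N\to\infty$, the cost per day is at least $B(\kappa)+C'H^{-2}-o(1)$, where $C'>0$ depends only on $f$ and $\kappa$.*

## 4 Related work

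The closest work is by Wickrama Arachchi and Tatti [15]. Their model combines the segmented block model of Corneli et al. [6] with the $(k,h)$-segmentation of Gionis and Mannila [7]. These papers study how to fit a model to a given input. We are not aware of earlier results on the optimal solution for a periodic input, or on the dependence of its likelihood on $H$.

The loss from replacing many parameter vectors by $H$ representatives is the subject of quantization theory. The squared error has order $H^{-2/d}$ for a distribution with a density on a bounded set in $d$ dimensions, and order $H^{-2}$ on a curve, see Graf and Luschgy [8]. Kartowsky and Tal [9] proved a power law of this kind for the loss of mutual information. In these problems the vectors are given. In ours they move with the segment boundaries, and Propositions 4 and 5 show that this freedom doubles the exponent.

Our tools come from the theory of twist maps. The uncrossing argument and the strict convexity in Lemma 2 are versions of classical results by Aubry and Le Daeron [2] and Mather [11], see also [4, 14]. We prove them directly because our cost has the twist property only for short segments. Lemma 3 follows Lazutkin's treatment of billiards near the boundary [10] and relies on a theorem of Moser [12]. Using an invariant curve to certify optimality, as in Lemma 4, is also standard [14]. The new part is the analysis of the constraint on the number of levels, which gives the exact threshold and the formula in Eq. 1.

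Bressaud and Quas [5] studied how well periodic orbits of bounded length approximate a minimizing measure of a shift. Their problem has no budget $\kappa$, and so no mixing or sharing between two orbits. The shape of our solutions, two cycles with a common path, is familiar from the Rauzy graphs of Sturmian words [1].

## 5 Concluding remarks

We determined how many levels the recurrent block model needs on a cyclic network, and how fast the likelihood approaches its plateau. Both answers depend on the arithmetic of the number of segments per day. Thus the exact start of the plateau and the period of the fitted levels can be artefacts of the choice of $K$.

Our results are asymptotic, and we have not determined how much data is needed to observe them. They also leave out small $\kappa$, the decay rate for exceptional irrational $\kappa$, and networks with one group, whose profile is never simple. For one group we expect the extrema of the profile to pin the boundaries and the loss to decay faster, but we have no proof. Work on Aubry's completeness conjecture [13] may be a useful starting point.

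## A Proofs

### A.1 Likelihood and patterns

**Proof of Proposition 1.** Two properties hold with probability tending to 1. First, for every node pair and every interval of length $\Delta$, the number of edges differs from its expectation by $O((1+\Delta)A^{2/3})$. This follows from the maximal Chernoff bound within each day and a union bound over days. In particular, gaps between timestamps are $O(A^{-1/3})$. Second, the timestamps and the points $0,N$ are at least $A^{-O(1)}$ apart, by counting the expected number of close pairs.

Take any partition, segmentation and assignment of levels. With optimal rates, the log-likelihood is a sum of terms $x\log(x/(w\Delta))-x$, one for each pair of groups and each level. Here $x$ counts edges, $w$ counts node pairs, and $\Delta$ is the total duration of the level. All nonzero counts, expected counts and durations lie between $A^{-O(1)}$ and $A^{O(1)}$. Replacing the counts by their expectations therefore changes the sum by $O((N+K)A^{2/3}\log A)=o(AN)$, uniformly over all choices.

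The result is the expected log-likelihood, maximized over the rates. For this quantity the true groups are optimal, since they do as well as giving every node pair its own rates. With the true groups, the expected log-likelihood is a constant minus $A$ times the cost. Finally, moving the boundaries to timestamps changes the cost by $O(KA^{-1/3})=o(N)$. ∎

We will use the following operation twice. Suppose a pattern of period $b$ has the same level at times $t$ and $t+j$, where $0<j<b$ is an integer and neither time is a boundary. Then we can *split* it into two patterns, by repeating its restrictions to $[t,t+j]$ and to $[t+j,t+b]$. The values $a$, $b$ and $z$ of the two parts add up to those of the original.

**Proof of Proposition 2.** Given a mixture of rate $\kappa$, use about $p_iN/b_i$ periods of pattern $i$. Drop $O(1)$ periods to respect the segment budget, and extend the last segment over the remaining $O(1)$ days. This bounds the upper limit by the cost of the mixture.

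Conversely, let $K=\lfloor\kappa N\rfloor$. Repeating an optimal step function on $[0,N]$ gives a pattern of type $(K,N)$. By the pigeonhole principle any pattern with $b>H$ can be split, so split until all periods are at most $H$. Then $(K/N,\mathrm{opt}/N)$ is a convex combination of the points $(a/b,z/b)$ of the resulting patterns.

Adding $\lceil\kappa\rceil$ superfluous boundaries per day moves each point to the right by $\lceil\kappa\rceil$. So $(\kappa,\mathrm{opt}/N)$ lies in the convex hull of the original and the moved points. The lowest point of this polygon with first coordinate $\kappa$ lies on an edge. It gives a mixture of rate $\kappa$ with $b_1,b_2\le H$ and cost at most $\mathrm{opt}/N$. ∎

### A.2 Start of the plateau

From now on $f$ is simple. Let $\mu(s,t)$ be the mean of $f$ on $[s,t]$, and let $c(s,t)=\int_s^tD(f(v),\mu(s,t))\,dv$. Expanding $D$ gives the usual identity for Bregman divergences [3],
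$$\int_s^tD(f(v),\lambda)\,dv=c(s,t)+(t-s)\,D(\mu(s,t),\lambda). \tag{3}$$
Thus the mean is the unique best level of a nonempty segment, and subdividing a segment never increases its cost.

The function $c$ is smooth, also across $s=t$. Write $h=t-s$. On $[s,t]$ we have $f(v)-\mu=f'(s)(v-\frac{s+t}2)+O(h^2)$. Since $D(x,\lambda)=\sum_i(x_i-\lambda_i)^2/(2\lambda_i)+O(\|x-\lambda\|^3)$, we get
$$c(s,t)=I(s)h^3/24+O(h^4),\qquad \partial_1\partial_2c(s,t)=-I(s)h/4+O(h^2). \tag{4}$$

**Lemma 1.** *There is $0<h_0<1/2$ such that $\partial_1\partial_2c(s,t)<0$ whenever $0<t-s\le h_0$. Moreover, if two nonempty segments of length at most $h_0$ have the same mean, then one contains the other after an integer shift.*

*Proof.* The first claim follows from Eq. 4, as $I>0$. For the second, the mean of such a segment $[s,t]$ is within $O(h_0)$ of $f(s)$, and $f$ is bi-Lipschitz on $\mathbb R/\mathbb Z$. After an integer shift, both segments therefore lie in an interval of length $O(h_0)$. For small $h_0$, the function $v\mapsto\langle f'(s),f(v)\rangle$ is strictly increasing on this interval. Its mean over a segment then has a positive derivative in each endpoint, so equal means force the segments to be nested. ∎

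We call a segment *short* if its length is at most $h_0$. Integrating $\partial_1\partial_2c$ shows that
$$c(s,t)+c(s',t')\le c(s,t')+c(s',t)\qquad\text{for } s\le s'\le t\le t'\le s+h_0, \tag{5}$$
with strict inequality if $s<s'$ and $t<t'$. The case $s'=t$ shows that halving a nonempty short segment strictly lowers its cost. By compactness, there is $\eta>0$ such that adding boundaries at $s+h_0/2$ and $s+h_0$ lowers the cost of any segment $[s,t]$ that is not short by at least $\eta$.

Choose $\kappa_0\ge5/h_0$ so that $c(s,t)<\eta$ whenever $0\le t-s\le5/\kappa_0$. Let $W(a,b)$ be the least cost of a pattern of type $(a,b)$. It is the minimum of $\sum_{k=0}^{a-1}c(x_k,x_{k+1})$ over nondecreasing sequences with $x_{k+a}=x_k+b$.

**Lemma 2.** *Let $a/b\ge\kappa_0$. All segments of an optimal pattern of type $(a,b)$ are short and nonempty, and $B(a/b)=B_a(a/b)=W(a,b)/b$. The function $B$ is strictly convex on $[\kappa_0,\infty)$.*

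*Proof.* A period contains $\lfloor a/3\rfloor\ge a/5$ disjoint triples of consecutive segments. One of them has total length at most $5/\kappa_0$. Merging it costs less than $\eta$ and frees two boundaries. If some segment were not short, it would lie outside this triple, and we could spend the two boundaries there to gain $\eta$. Hence all segments are short. An empty segment would free a boundary for halving a nonempty one, so there is none.

Next, let $x$ and $y$ be optimal sequences of type $(Ma,Mb)$. Taking their pointwise minimum and maximum changes the pair of $k$th segments only when these are nested. By Eq. 5 the total cost does not increase, so both new sequences are optimal. The shift $x_k\mapsto x_{k+a}-b$ also preserves optimality, and its $M$th power is the identity. The pointwise minimum of all $M$ shifts of $x$ is therefore optimal and invariant under the shift. This gives $W(Ma,Mb)=MW(a,b)$.

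Since $\mathrm{opt}(Mb,Ma,\infty)\ge W(Ma,Mb)$, we obtain $B(a/b)\ge W(a,b)/b$. Proposition 2 gives $B(a/b)\le B_a(a/b)\le W(a,b)/b$.

Finally, suppose that $B$ is affine on a subinterval of $[\kappa_0,\infty)$. Choose $a/b$ and $(a+1)/b$ in it, and optimal sequences $x$ and $y$ of types $(a,b)$ and $(a+1,b)$. By the pigeonhole principle, $x_i\le y_j<y_{j+1}<x_{i+1}$ for some $i$ and $j$. Consider the sequence
$$x_{i+1-a},\dots,x_i,\ y_{j+1},\dots,y_{j+a+1},$$
repeated with period $2b$. It has type $(2a+1,2b)$. By Eq. 5 its cost is at most $W(a,b)+W(a+1,b)$, which equals $W(2a+1,2b)$ because $B$ is affine. So it is optimal.

In both this sequence and $x$, the derivative of the cost with respect to $x_i$ vanishes, and the preceding boundary is $x_{i-1}$. Hence $\partial_1c(x_i,y_{j+1})=\partial_1c(x_i,x_{i+1})$, contradicting Lemma 1. ∎

**Proof of Proposition 3.** Lemma 2 shows that $a$ levels suffice when $\kappa=a/b$. Conversely, assume that $L_H(\kappa)=0$ for a finite $H$. Increasing the threshold by 1 if necessary, we may assume that $\kappa$ is interior to the range of strict convexity.

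Fix a supporting line of $B$ at $\kappa$. By strict convexity, the points of all patterns with $b\le H$ and rate different from $\kappa$ lie above this line by at least some fixed positive amount. Proposition 2 therefore gives patterns with $b\le H$, at most $H$ levels, rate exactly $\kappa$, and cost per day arbitrarily close to $B(\kappa)$. In particular, $\kappa$ is rational. There are finitely many such types, so by compactness some pattern of rate $\kappa$ with at most $H$ levels has cost per day exactly $B(\kappa)$.

Choose such a pattern with the fewest segments. It is optimal for its type, so its segments are short and nonempty, and its levels are their means. Suppose that two segments in a period have the same level. By Lemma 1 they overlap after an integer shift, so we can split the pattern. The points of both parts must lie on the supporting line, and so both parts have rate $\kappa$. This contradicts minimality.

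Thus all segments in a period have different levels. Their number is a multiple of the numerator $a$ of $\kappa$, which gives $H\ge a$. ∎

### A.3 Shape of the plateau

We use Moser's small twist theorem [12] in the following form.

**Theorem (Moser).** *For every $0<\varepsilon<1/2$ there are $\delta>0$ and an integer $l$ such that the following holds for all $0<\tau\le1$. Consider the map*
$$(x,y)\mapsto\big(x+\tau(y+F(x,y)),\ y+\tau G(x,y)\big),\qquad 1\le y\le2,$$
*where $F$ and $G$ have period 1 in $x$ and $C^l$ norm less than $\delta$. Assume that every simple closed curve going around the cylinder meets its image. Let $1+\varepsilon<\omega/\tau<2-\varepsilon$, and let $|q\omega-p|\ge\tau\varepsilon q^{-3/2}$ for all integers $p$ and $q\ge1$. Then there is an invariant curve $\theta\mapsto(\theta+\varphi(\theta),\chi(\theta))$ on which the map acts as $\theta\mapsto\theta+\omega$. The functions $\varphi$ and $\chi$ are $C^1$ with period 1, and $|\varphi'|<\varepsilon$.*

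From now on $\kappa$ is as in Proposition 4, the threshold $\kappa_\varepsilon$ is sufficiently large, and $\omega=1/\kappa$.

**Lemma 3.** *There is an increasing $C^1$ diffeomorphism $\sigma$ of $\mathbb R$ with $\sigma(\theta+1)=\sigma(\theta)+1$ such that $\hat c(\theta,\theta')=c(\sigma(\theta),\sigma(\theta'))$ satisfies*
$$\partial_2\hat c(\theta-\omega,\theta)+\partial_1\hat c(\theta,\theta+\omega)=0\quad\text{for all }\theta. \tag{6}$$
*It can be chosen so that $\sigma'(\theta)\,I(\sigma(\theta))^{1/3}\to Z$ uniformly as $\kappa\to\infty$.*

*Proof.* Change the time variable to $x=\xi(t)=Z^{-1}\int_0^tI^{1/3}$. By Eq. 4, the function $8c/Z^3$ becomes
$$S(x,x')=v^3/3+v^4J(x,v),\qquad v=x'-x,$$
where $J$ is smooth and has period 1 in $x$. Set $Y=-\partial_1S$ and $Y'=\partial_2S$. Then $Y=v^2+O(v^3)$ and $Y'-Y=v^4\partial_xJ$. Solving for small $v>0$ gives
$$x'=x+\sqrt Y+O(Y),\qquad \sqrt{Y'}=\sqrt Y+O(Y^{3/2}),$$
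where the remainders are smooth functions of $x$ and $\sqrt Y$.

Put $\tau=2\omega/3$ and $\sqrt Y=\tau y$. The map now has the form in Moser's theorem, with $F$ and $G$ of size $O(\tau)$ in every $C^l$ norm. Since $Y'dx'-Ydx=dS$, a curve around the cylinder and its image enclose the same area above $Y=0$, so they meet.

If $1\le p\le q$, then Eq. 2 gives $|q\omega-p|=\omega|q-p\kappa|\ge\tau\varepsilon q^{-3/2}$. For all other $p$ we have $|q\omega-p|\ge\omega$. So the theorem applies for large $\kappa$.

Set $\sigma(\theta)=\xi^{-1}(\theta+\varphi(\theta))$. Eq. 6 states that $Y'$ of one step along the invariant curve is $Y$ of the next step. Eq. 2 remains true when $\varepsilon$ is decreased, so we can arrange that $\varphi'\to0$ uniformly as $\kappa\to\infty$. This proves the last claim. ∎

Define
$$u(\theta)=\int_0^\theta\partial_2\hat c(v-\omega,v)\,dv,\qquad U=u(1),\qquad \gamma=u(\theta+\omega)-u(\theta)-\hat c(\theta,\theta+\omega).$$
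Then $u(\theta+1)=u(\theta)+U$, and Eq. 6 shows that $\gamma$ does not depend on $\theta$. For a segment $[\sigma(\theta),\sigma(\theta')]$, call $\theta$ its *phase* and $e=\theta'-\theta-\omega$ its *deviation*. Let
$$r(\theta,\theta')=\hat c(\theta,\theta')-u(\theta')+u(\theta)+\gamma,\qquad w(\theta)=-\tfrac12\,\partial_1\partial_2\hat c(\theta,\theta+\omega).$$
For large $\kappa$, segments with zero deviation are short, so $w$ is positive, continuous and periodic. Let $\bar w=(\int_0^11/w)^{-1}$. We will prove Proposition 4 with $C=\bar w/\kappa^3$.

Below, $\beta$ denotes positive constants that depend only on $f$ and $\kappa$. We also use the convex function $\psi(e)=e^2/(1+|e|)$.

**Lemma 4.** *Every segment satisfies $r\ge\beta\psi(e)$. As $e\to0$, we have $r=(w(\theta)+o(1))e^2$ uniformly in $\theta$.*

*Proof.* Since $r(\theta,\theta+\omega)=0$, differentiating in $\theta'$ gives
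$$r(\theta,\theta')=\int_{\theta+\omega}^{\theta'}\int_\theta^{v-\omega}-\partial_1\partial_2\hat c(x,v)\,dx\,dv .$$
This proves the second claim. For a short segment, Lemma 1 shows that the integrand is positive in the interior of the triangle of integration. If $e<0$, both integrals are reversed. So $r>0$ whenever $e\ne0$, and compactness gives $r\ge\beta e^2$ for short segments.

Eq. 4 gives $\gamma=O(\omega^3)$, so $2\gamma<\eta$ for large $\kappa$. If a segment is not short, cut off an initial piece of length $h_0$ and halve it. This lowers the sum of $r$ by at least $\eta-2\gamma$. Repeating until all pieces are short shows that $r$ is at least a constant times the length of the segment, and hence at least $\beta\psi(e)$. ∎

Define the *excess* of a pattern as $E=z-Ub+\gamma a$. Let $a\ge1$, and let the $k$th segment have phase $\theta_k$, deviation $e_k$, length $\Delta_k$, mean $\mu_k$ and level $\lambda_k$. The terms $u$ telescope, so Eq. 3 gives
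$$E=\sum_{k=0}^{a-1}\big(r(\theta_k,\theta_{k+1})+\Delta_kD(\mu_k,\lambda_k)\big),\qquad \sum_{k=0}^{a-1}e_k=b-a\omega. \tag{7}$$
By Lemma 4 and Jensen's inequality, $E\ge\beta a\,\psi(b/a-\omega)$. Therefore
$$\frac Eb\ge\beta\,\frac{(a/b-\kappa)^2}{1+a/b}. \tag{8}$$
This also holds for $a=0$, by adding one superfluous boundary every $M$ periods and letting $M\to\infty$.

Proposition 2 now gives $B(\kappa)\ge U-\gamma\kappa$. Equality holds, because the segments with boundaries $\sigma(k\omega)$ have $r=0$. Hence every mixture of rate $\kappa$ has cost
$$B(\kappa)+x_1E_1+x_2E_2,\qquad\text{where } x_i=p_i/b_i. \tag{9}$$

Let $\nu(\theta)=\mu(\sigma(\theta),\sigma(\theta+\omega))$. Two segments with zero deviation are nested only if they are equal. So Lemma 1 shows that $\nu$ is injective on $\mathbb R/\mathbb Z$, and its proof shows that $\nu'\ne0$. By compactness,
$$\|\nu(\theta)-\nu(\theta')\|\ge\beta\operatorname{dist}(\theta-\theta',\mathbb Z). \tag{10}$$

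In the next two lemmas and in the proof of Proposition 4, $\kappa$ is fixed and $H\to\infty$.

**Lemma 5.** *We have $V_H(\kappa)=H^{-4+o(1)}$. Moreover, suppose that $\kappa_1=a_1/b_1<\kappa<\kappa_2=a_2/b_2$ satisfy $b_1,b_2\le H$ and*
$$(\kappa-\kappa_1)(\kappa_2-\kappa)\le H^{-4+o(1)}. \tag{11}$$
*Then $|\kappa_i-\kappa|=H^{-2+o(1)}$ and $p_i=H^{-o(1)}$, and each of $a_i$, $b_i$ and $|a_1-a_2|$ is $H^{1+o(1)}$.*

*Proof.* Since $\kappa$ is of Roth type, $b_i\le H$ implies $|\kappa_i-\kappa|\ge H^{-2-o(1)}$. This gives the lower bound on $V_H$.

For the upper bound, take consecutive continued fraction convergents of $\kappa$ with denominators $b<b'\le H/(2\kappa+2)<b''$. The first two lie on opposite sides of $\kappa$, at distances at most $1/(bb')$ and $1/(b'b'')$. The Roth condition gives $b'\le b^{1+o(1)}$ and $b''\le (b')^{1+o(1)}$, so both distances are at most $H^{-2+o(1)}$. The two numerators sum to at most $H$, so $n_0=0$.

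Now assume Eq. 11. Both factors must be $H^{-2+o(1)}$. This gives the claim on $p_i$ and, by the Roth condition, the claims on $b_i$ and $a_i$. Finally,
$$0<(a_2-a_1)-\kappa(b_2-b_1)=b_2(\kappa_2-\kappa)+b_1(\kappa-\kappa_1)\le H^{-1+o(1)}.$$
Thus $b_1\ne b_2$, and the Roth condition gives $|b_1-b_2|=H^{1+o(1)}$. The same follows for $|a_1-a_2|$. ∎

A *run* is a sequence of consecutive segments. Define its *effective length* as $\rho=\bar w\sum_k1/w(\theta_k)$. If its deviations sum to $y$, then the Cauchy–Schwarz inequality gives
$$\sum_kw(\theta_k)e_k^2\ge\bar w\,y^2/\rho, \tag{12}$$
with equality when $e_k$ is proportional to $1/w(\theta_k)$. For an empty run we read $y^2/0$ as $0$ if $y=0$, and as $\infty$ otherwise.

If a run has $n$ segments and its deviations are uniformly $o(1)$, then
$$\rho=(1+o(1))\,n+O(\sqrt H). \tag{13}$$
Indeed, $\omega$ is irrational, so the average of $1/w$ over $\theta,\theta+\omega,\dots,\theta+(M-1)\omega$ tends to $1/\bar w$ uniformly in $\theta$ as $M\to\infty$. For fixed $M$, any $M$ consecutive phases are within $o(1)$ of such a progression. Dividing the run into blocks of $M$ segments gives $\rho\sim n$ for $n\ge\sqrt H$. For shorter runs, $\rho=O(\sqrt H)$.

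**Lemma 6.** *Let $a_i,b_i\le H$ satisfy Eq. 11, and let $n_0,n_1,n_2$ be as in Eq. 1. Set $\delta_i=b_i-a_i\omega$ and $x_i=p_i/b_i$. If $\rho_j\ge0$ and $\rho_j=(1+o(1))n_j+O(\sqrt H)$ for $j=0,1,2$, then*
$$Q=\min_y\sum_{i=1}^2x_i\Big(\frac{y^2}{\rho_0}+\frac{(\delta_i-y)^2}{\rho_i}\Big)\ \sim\ \frac{(\kappa-\kappa_1)(\kappa_2-\kappa)}{\kappa^3}\Big(1+\frac{n_0}{p_2n_1+p_1n_2}\Big).$$
*The minimizer satisfies $|y|\le\max_i|\delta_i|=o(1)$.*

*Proof.* Write $s_i=\rho_0+\rho_i$. Completing the square gives
$$\frac{y^2}{\rho_0}+\frac{(\delta_i-y)^2}{\rho_i}=\frac{\delta_i^2}{s_i}+\frac{s_i}{\rho_0\rho_i}\Big(y-\frac{\rho_0\delta_i}{s_i}\Big)^2 .$$
So the minimizer lies between the two values $\rho_0\delta_i/s_i$, and
$$Q=\sum_{i=1}^2x_is_i\Big(\frac{\delta_i}{s_i}\Big)^2+\frac{\rho_0\,(\delta_1/s_1-\delta_2/s_2)^2}{\rho_1/(x_1s_1)+\rho_2/(x_2s_2)} .$$
This formula remains valid if one $\rho_j$ is zero.

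Lemma 5 gives $\delta_i=o(1)$ and $s_i\sim a_i$. Hence $x_is_i\sim\kappa p_i$ and $\delta_i/s_i\sim(\kappa-\kappa_i)/\kappa^2$. The two values $\delta_i/s_i$ have opposite signs, so their difference is asymptotic to $(\kappa_2-\kappa_1)/\kappa^2$. Using
$$\sum_ip_i(\kappa_i-\kappa)^2=p_1p_2(\kappa_2-\kappa_1)^2=(\kappa-\kappa_1)(\kappa_2-\kappa), \tag{14}$$
we obtain the claim with $\rho_j$ in place of $n_j$. Finally, $p_2n_1+p_1n_2\ge\min(p_1,p_2)\,|a_1-a_2|\ge H^{1-o(1)}$, so the errors $O(\sqrt H)$ are negligible. ∎

**Proof of Proposition 4.** We first prove the upper bound. Take integers attaining $V_H(\kappa)$. They satisfy Eq. 11 by Lemma 5.

We build two patterns that start at phase 0 and have their first $n_0$ segments in common. Compute the effective lengths of the common run and the two remaining runs from the nominal phases $k\omega$, and let $y$ be the minimizer in Lemma 6. Distribute a total deviation of $y$ over the common run, and of $\delta_i-y$ over the remaining run of pattern $i$, in proportion to $1/w(k\omega)$. Give every segment its mean as its level.

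Pattern $i$ then has type $(a_i,b_i)$, and there are at most $a_1+a_2-n_0\le H$ levels in total. All deviations are $o(1)$, and the actual phases are $k\omega+o(1)$. Eqs. 7 and 9, together with Lemmas 4 and 6, give
$$L_H(\kappa)\le(1+o(1))\,\bar wQ=(C+o(1))\,V_H(\kappa).$$

For the lower bound, use Proposition 2 to choose a mixture of rate $\kappa$ with at most $H$ levels, $b_1,b_2\le H$, and
$$x_1E_1+x_2E_2\le L_H(\kappa)+H^{-5}\le H^{-4+o(1)}. \tag{15}$$
As $\kappa$ is irrational, we can order its rates so that $\kappa_1<\kappa<\kappa_2$. We proceed in three steps.

*Step 1: every segment is almost optimal.* Suppose that $\kappa_2\ge\kappa+1$. Then $p_1\ge1/(\kappa+1)$, and Eq. 8 gives
$$x_2E_2\ge\beta p_2(\kappa_2-\kappa)=\beta p_1(\kappa-\kappa_1)\ge H^{-2-o(1)},$$
contradicting Eq. 15. So both rates are bounded, and Eqs. 8, 14 and 15 imply Eq. 11. By Lemma 5, $x_i\ge H^{-1-o(1)}$, and hence $E_i\le H^{-3+o(1)}$.

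All terms of the excess in Eq. 7 are nonnegative. So, uniformly over all segments of both patterns,
$$e_k=o(1)\qquad\text{and}\qquad\lambda_k=\nu(\theta_k)+o(1).$$

*Step 2: the patterns can be taken to share at most one run.* By Step 1 and Eq. 10, segments with the same level agree up to an integer shift and an error of $o(1)$. For each level, choose the midpoint of one of its segments as an *anchor*. For large $H$, every segment of that level contains exactly one integer translate of the anchor in its interior.

Cut one period of each pattern at these points, and call the pieces *links*. A link contains exactly one boundary and is shorter than a day. Regard it as a directed edge from its first level to its second level. This gives a multigraph on at most $H$ vertices. After integer shifts, the links along any directed cycle fit together into a pattern with one segment per link.

Our mixture defines a nonnegative circulation $\phi$ in this graph, which gives weight $x_i$ to each link of pattern $i$. Summing over links $g$, we have
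$$\sum_g\phi_g=\kappa,\qquad\sum_g\phi_g\operatorname{length}(g)=1,$$
and the cost of the mixture is $\sum_g\phi_g\operatorname{cost}(g)$.

Minimize this cost over all nonnegative circulations satisfying the two equations, and choose a minimizer that is a vertex of the feasible polytope. The cycle space of its support has dimension at most two. Otherwise, some nonzero signed circulation on the support would leave both sums unchanged, and we could perturb the minimizer in both directions.

Repeatedly removing a simple directed cycle with the largest possible weight writes the minimizer as a combination of linearly independent cycles. So there are at most two cycles, and exactly two because $\kappa$ is irrational. If they intersect in $k\ge1$ disjoint paths, counting a single vertex as a path, then their union has a cycle space of dimension $k+1$. Hence they intersect in at most one path.

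Replace the mixture by these two cycles, keeping the notation. We now have $b_i\le a_i\le H$. Eq. 15 still holds, and so do the conclusions of Step 1. The cycles have at least $a_1+a_2-H$ vertices in common. Each interior vertex of their common path gives a segment common to both patterns. Thus the patterns share a run of $\max(n_0-2,0)$ segments.

*Step 3: the cost of sharing.* Let $y$ be the total deviation of this run, and let $\rho_0$ be its effective length. The other segments of pattern $i$ form a run with total deviation $\delta_i-y$ and some effective length $\rho_i$. By Eq. 13 these lengths satisfy the assumptions of Lemma 6. Dropping the terms $D(\mu_k,\lambda_k)$ in Eq. 7, and using Lemma 4, Eq. 12 and Lemma 6, we get
$$L_H(\kappa)+H^{-5}\ \ge\ x_1E_1+x_2E_2\ \ge\ (1-o(1))\,\bar wQ\ \ge\ (C-o(1))\,V_H(\kappa).$$
Since $H^{-5}=o(V_H)$, the lower bound follows.

It remains to estimate $C$. As $\kappa\to\infty$, Eq. 4 and Lemma 3 give $w(\theta)\sim I(\sigma(\theta))\,\sigma'(\theta)^3\,\omega/8\sim Z^3/(8\kappa)$ uniformly in $\theta$. Hence $C=\bar w/\kappa^3\sim Z^3/(8\kappa^4)$. ∎

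**Proof of Proposition 5.** Here $H$ is fixed and $N\to\infty$. Let $K=\lfloor\kappa N\rfloor$. The optimal segmentation has cost
$$NU-\gamma K+\sum_kr(\theta_k,\theta_{k+1})=NB(\kappa)+o(N).$$
So $\sum_kr(\theta_k,\theta_{k+1})=o(N)$. By Lemma 4, all but $o(K)$ deviations are $o(1)$.

For any integer $j\ne0$, it follows that the sum $T_j=\sum_k\exp(2\pi ij\theta_k)$ satisfies $T_j=\exp(2\pi ij\omega)\,T_j+o(K)$. Since $\omega$ is irrational, $T_j=o(K)$. By Weyl's criterion the phases become equidistributed modulo 1, uniformly over arcs.

Let $\beta$ be the constant in Eq. 10. The phases $\theta$ for which $\nu(\theta)$ is within $\beta/(8H)$ of a given level lie in an arc of length $1/(2H)$. The $H$ arcs contain at most $K/2+o(K)$ of the phases. So at least $K/2-o(K)$ segments have length bounded below by a positive constant and satisfy $\|\mu_k-\lambda_k\|\ge\beta/(8H)-o(1)$. By Eq. 3, each of them adds $\Omega(H^{-2})$ to the cost. ∎
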